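# Generic linear convergence of Riemannian preconditioned gradient descent for tensor completion via polyadic decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian preconditioned gradient descent of Dong, Gao, Guan and Glineur for regularized tensor completion in the polyadic format. Its known convergence rate depends on an undetermined Łojasiewicz exponent and may be sublinear. We prove that the exponent equals $1/2$ for generic observed values, under an explicit condition on the sampling pattern. The algorithm then converges linearly from every initial point, with no assumption on the rank or the incoherence of the data. A random pattern satisfies the condition if every fiber receives logarithmically many samples on average, up to a factor polynomial in the order and the rank parameter. When these two parameters are fixed, this sampling rate is optimal up to a constant: below it, an exponent of at most $1/4$ occurs on an open set of data.

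## 1. Introduction

In tensor completion, a multiway array is estimated from some of its entries. A standard approach fits a sum of $R$ rank-one tensors to the observations and penalizes the squared norms of the factor matrices. The rank of the data is rarely known, so $R$ is often chosen generously. The search space then contains points with vanishing or linearly dependent factors. The parametrization is singular at such points, and a first-order method may slow down near them.

Dong, Gao, Guan and Glineur [5] introduced a preconditioned metric for this model and analyzed the resulting Riemannian gradient descent (RGD). Their main result [5, Theorem 4.5] states that the iterates approach a stationary point $x_*$ at the rate

$$
\|x_t-x_*\|\le C\begin{cases}e^{-ct},&\theta=1/2,\\ t^{-\theta/(1-2\theta)},&0<\theta<1/2,\end{cases}\tag{1.1}
$$

where $\theta$ is a Łojasiewicz exponent of the objective. It does not determine which case occurs.

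**Related work.** Gao, Peng and Yuan extended the preconditioning to tensor rings [7] and to general product manifolds [8]. The local linear rates in [8], like those for alternating least squares in [20], require a nondegeneracy assumption at the limit. Linear convergence to the ground truth, up to the noise level, is known for incoherent tensors of known rank with a dedicated initialization [3, 12, 16]. Those results need fewer samples than ours and give statistical guarantees, but do not cover arbitrary initial points or rank parameters. Hamaguchi and Tanigawa [9] proved identifiability from random entries for generic factors. This does not suffice here, because stationary points for generic data need not have generic factors.

Łojasiewicz exponents have been computed for several matrix factorizations and linear networks [4, 13]. Bottman, Cooper and Lerario [2] showed that a quadratic penalty with a separate generic weight for each variable makes all stationary points nondegenerate. They also showed that the usual single weight need not do so.

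The closest works establish generic linear convergence for fully observed tensors. Hu and Li [10] treated rank-one approximation, and Ye and Hu [21] treated approximation with at least one orthonormal factor matrix. Hu and Ye [11] gave a general framework for nonlinear least squares, conditional on a suitable stratification of the search space. Their examples of unconstrained polyadic decomposition have rank at most two. We borrow the dimension count behind [11, Corollary 3.7]. Our main task is to carry out this count over all singular configurations of $R$ components when entries are missing.

**Contributions.** Consider tensors of order $k\ge3$ with $M$ entries and smallest dimension $m$. Suppose that the entries are observed independently with probability

$$
q\ \ge\ 60\,k^3R^4\,\frac{\log M}{m}.\tag{1.2}
$$

We prove that, with probability at least $1-1/M$, the sublinear case of (1.1) does not occur for any data outside an algebraic hypersurface (Theorem 4.6). Neither the model nor the algorithm is changed. In particular, the result holds almost surely for any tensor observed with additive Gaussian noise of any positive variance.

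The proof shows that every stationary point is nondegenerate. It also shows that every local minimizer is a canonical decomposition with linearly independent factors, padded with zero columns (Proposition 4.5).

We further show that genericity cannot be dropped, and that the order $(\log m)/m$ of the sampling rate cannot be improved for cubic tensors (Section 5).

**Organization.** Section 2 fixes the notation and the problem. Section 3 recalls the algorithm and introduces the sampling condition. The convergence analysis is in Section 4, followed by examples in Section 5 and a conclusion in Section 6.

## 2. Preliminaries and problem statement

Throughout, $k\ge3$, $m=\min_i m_i\ge2$, $M=m_1\cdots m_k$ and $n=m_1+\dots+m_k$. Norms without a subscript are Euclidean. The Hadamard product is denoted by $\star$, the outer product by $\circ$, and contraction with a vector in mode $i$ by $\times_i$. A *box* is a Cartesian product of $k$ index sets, whose cardinalities are its *sides*. A *mode-$i$ fiber* is obtained by fixing all indices except the $i$-th.

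Let $\mathcal M=\mathbb R^{m_1\times R}\times\dots\times\mathbb R^{m_k\times R}$. The $r$-th *component* of $U=(U^{(1)},\dots,U^{(k)})\in\mathcal M$ is the tuple of columns $u_r=(u_r^{(1)},\dots,u_r^{(k)})\in\mathbb R^n$, and

$$
[\![U]\!]=\sum_r u_r^{(1)}\circ\dots\circ u_r^{(k)}.
$$

Let $\Omega$ be the set of observed positions. We write $\Phi(U)\in\mathbb R^\Omega$ for the restriction of $[\![U]\!]$ to $\Omega$, and $J(U)$ for the Jacobian of $\Phi$. This notation is used for any number of components, so that $\Phi(U)=\sum_r\Phi(u_r)$.

**Problem statement.** Given observations $T^\star\in\mathbb R^\Omega$, a parameter $\lambda>0$ and $p=|\Omega|/M$, the model of [5] is

$$
\min_{U\in\mathcal M}\ f(U):=\frac1{2p}\|\Phi(U)-T^\star\|^2+\frac\lambda2\|U\|^2.\tag{2.1}
$$

Let $\Gamma$ be the finite group generated by permutations of the components and by sign changes of an even number of the $k$ vectors in a component. Both $f$ and $[\![\cdot]\!]$ are invariant under $\Gamma$.

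With $\alpha=(p\lambda)^{1/(2k-2)}$ and $T=\alpha^{-k}T^\star$, we have $f(\alpha U)=\lambda\alpha^2F_T(U)$, where

$$
F_T(U)=\tfrac12\|\Phi(U)-T\|^2+\tfrac12\|U\|^2 .
$$

It therefore suffices to study the stationary points of $F_T$. In terms of the residual $S=T-\Phi(U)$, stationarity means

$$
J(u_r)^\top S=u_r\quad\text{for all }r,\tag{2.2}
$$

and the Hessian is

$$
\nabla^2F_T(U)=J(U)^\top J(U)+\bigoplus_r A(u_r,S),\qquad A(u,S):=I_n-\nabla_u^2\langle S,\Phi(u)\rangle .\tag{2.3}
$$

Here $S$ is held fixed in the definition of $A$.

**Lemma 2.1.** *Let $u\ne0$ satisfy $J(u)^\top S=u$. Then $u$ is balanced, that is, $\|u^{(1)}\|=\dots=\|u^{(k)}\|$. If $(t_1u^{(1)},\dots,t_ku^{(k)})$ is another nonzero solution, then $t_i=\pm1$ and $\prod_it_i=1$.*

*Proof.* The inner product of the $i$-th block of the equation with $u^{(i)}$ gives $\|u^{(i)}\|^2=\langle S,\Phi(u)\rangle$. For the second solution, this identity gives $t_i^2=\prod_jt_j$ for all $i$. Hence the $|t_i|$ have a common value $t>0$ with $t^2=t^k$, and so $t=1$. ∎

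**Generic data.** We call $T$ *generic* if its entries are algebraically independent over $\mathbb Q$. We write $\operatorname{trdeg}U$ for the transcendence degree over $\mathbb Q$ of the field generated by the entries of $U$. The following classical facts will be used.

- **(F1)** A subset of $\mathbb R^\Omega$ defined by a first-order formula over the reals with rational coefficients is described by the signs of finitely many nonzero rational polynomials [1]. Membership is locally constant off their zero sets. Hence the following are equivalent for such a set: it contains no generic point; it has empty interior; it lies in the zero set of a nonzero polynomial.
- **(F2)** A list of $N$ polynomials of degree at most $k$ in $v$ variables has at most $(kN+1)^v$ zero patterns [19].
- **(F3)** A finite family of vectors in a space $L$ contains $d$ disjoint bases of $L$ if, for every subspace $L'\subseteq L$, at least $d(\dim L-\dim L')$ of them lie outside $L'$ [6].
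- **(F4)** Two decompositions of the same tensor of order $k\ge3$, both with all factor matrices of full column rank, have the same rank-one terms [14].

## 3. Algorithm and sampling patterns

### 3.1. The preconditioned algorithm

For a parameter $\delta>0$, the metric of [5] is

$$
g_U(\xi,\eta)=\sum_{i=1}^k\operatorname{tr}\big(\xi^{(i)}H_{i,U}\,\eta^{(i)\top}\big),\qquad H_{i,U}=\mathop{\star}_{j\ne i}\big(U^{(j)\top}U^{(j)}\big)+\delta I_R .
$$

We denote the associated norm by $\|\cdot\|_U$ and the gradient by $\operatorname{grad}f$. The RGD iteration is

$$
x_{t+1}=x_t-s_t\operatorname{grad}f(x_t),\tag{3.1}
$$

and the sequence stays constant if it reaches a stationary point. We consider two stepsize rules.

- **(L)** *Line minimization:* $s_t$ minimizes $f(x_t-s\operatorname{grad}f(x_t))$ over $s>0$.
- **(A)** *Armijo steps:* for fixed $s_{\min}>0$ and $\sigma\in(0,1)$,
$$
s_t\ge s_{\min},\qquad f(x_t)-f(x_{t+1})\ge\sigma s_t\|\operatorname{grad}f(x_t)\|_{x_t}^2 .
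$$

These cover the two rules of [5, Theorem 4.5]. Rule (A) allows arbitrary trial stepsizes, including Barzilai–Borwein ones, and imposes no upper bound on $s_t$.

### 3.2. Admissible index sets

**Definition 3.1.** The set $\Omega$ is *admissible* for $R$ if there is an integer $d\ge1$ with $m\ge3kR^2d$ such that:

- **(S1)** every tensor of CP rank at most $kR$ that is supported on a box with sides at most $2dR$ and vanishes on $\Omega$ has fewer than $d^2$ nonzero entries;
- **(S2)** for every mode $i$ and every $1\le a\le dR$, the elements of $\Omega$ lying on any $a$ distinct mode-$i$ fibers have at least $3kRa$ different $i$-th indices.

The full index set is admissible, with $d=1$, whenever $m\ge3kR^2$.

**Proposition 3.2.** *If each position belongs to $\Omega$ independently with a probability $q$ satisfying (1.2), then $\Omega$ is admissible for $R$ with probability at least $1-1/M$.*

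*Proof.* Since $q\le1$, we have $m\ge6kR^2$. Take $d=\lfloor m/(6kR^2)\rfloor\ge m/(12kR^2)$, so that $qd\ge5k^2R^2\log M$.

Every box in (S1) is contained in one of at most $M^{2dR}$ boxes with all sides equal to $2dR$. On such a box, the entries of a tensor of CP rank at most $kR$ are polynomials of degree $k$ in $v=2k^2R^2d$ variables. By (F2), there are at most $(kM+1)^v\le M^{2v}$ possible supports. A support with at least $d^2$ elements misses $\Omega$ with probability at most $e^{-qd^2}$. Thus (S1) fails with probability at most

$$
M^{2dR+4k^2R^2d-5k^2R^2d}\le M^{-2}.
$$

If (S2) fails for $a$ given fibers, then all their observed positions have their $i$-th index in some set of size $3kRa\le m/2$. This has probability at most $M^{3kRa}e^{-qam/2}$. A union bound over the modes and the families of fibers gives at most

$$
k\sum_{a\ge1}M^{a(1+3kR-30k^3R^4)}\le M^{-2}.
$$

The two bounds sum to at most $1/M$. ∎

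## 4. Convergence analysis

In this section, $\Omega$ is admissible for $R$ with parameter $d$. We first describe the stationary points for generic data in Proposition 4.3. We then prove their nondegeneracy in Proposition 4.5 and deduce the rate in Theorem 4.6.

Part (i) of the first lemma is the dimension count of [11], adapted to the regularized objective.

**Lemma 4.1.** *Let $T$ be generic and let $U$ be a stationary point of $F_T$ with residual $S$. Then:*

*(i) $\operatorname{rank}J(U)\le\operatorname{trdeg}U$;*

*(ii) if $\nabla^2F_T(U)\xi=0$, then $A(u_r,S)\xi_r=0$ for every $r$;*

*(iii) if $U'$ is stationary and $F_T(U')=F_T(U)$, then $\Phi(U')=\Phi(U)$.*

*Proof.* Write $J=J(U)$. Stationarity reads $J^\top T=J^\top\Phi(U)+U$, which is a linear system for $T$ over $\mathbb Q(U)$. Hence

$$
|\Omega|=\operatorname{trdeg}T\le\operatorname{trdeg}U+|\Omega|-\operatorname{rank}J,
$$

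and (i) follows.

For $\omega\in\Omega$, the derivation $\partial/\partial T_\omega$ of $\mathbb Q(T)$ extends to a derivation $\partial_\omega$ of any finitely generated extension field [15, Chapter VIII]. Applying it to $\nabla F_T(U)=0$ gives $\nabla^2F_T(U)\,\partial_\omega U=J^\top e_\omega$. The Hessian is symmetric, so each vector $\xi$ in its kernel satisfies $J\xi=0$. Now (2.3) gives (ii).

Finally, $\partial_\omega(F_T(U))=S_\omega$ by stationarity, and likewise for $U'$. Equal values therefore force equal residuals, which proves (iii). ∎

We say that a tuple $U$ with $\rho\le R$ components is *spread* if every factor matrix has $d$ disjoint sets of $\rho$ rows, each forming an invertible matrix. The empty tuple is spread. We also define the space of scaling directions

$$
\mathcal N(U)=\Big\{\xi:\ \xi_r^{(i)}=t_{ir}u_r^{(i)},\ \ \textstyle\sum_it_{ir}=0\text{ for all }r\Big\}\subseteq\ker J(U).
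$$

Its dimension is $(k-1)\rho$ when all columns are nonzero.

**Lemma 4.2.** *If $U$ is spread, then $\ker J(U)=\mathcal N(U)$. If $U'$ is also spread and $\Phi(U')=\Phi(U)$, then $[\![U']\!]=[\![U]\!]$.*

*Proof.* Let $\mathcal U_i$ be the column space of $U^{(i)}$. Let $\mathcal E$ have CP rank at most $kR$ and vanish on $\Omega$, and let $y\in\mathbb R^{m_i}$ have at most $R+1$ nonzero entries. We claim that

$$
\mathcal E\times_iy\in\bigotimes_{j\ne i}\mathcal U_j\quad\Longrightarrow\quad\mathcal E\times_iy=0.\tag{4.1}
$$

Choose one of the $d$ invertible row sets in each mode $j\neq i$. Restriction to their product is injective on $\bigotimes_{j\ne i}\mathcal U_j$, and the $d^{k-1}$ possible products are disjoint. A nonzero contraction therefore has at least $d^{k-1}\ge d^2$ nonzero entries on them. Restricting $\mathcal E$ to the box formed by these rows and the support of $y$ contradicts (S1). This proves (4.1).

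Taking coordinate vectors for $y$ shows that $\mathcal E\in\bigotimes_j\mathcal U_j$ implies $\mathcal E=0$. Note also that $\mathcal U_i^\perp$ is spanned by vectors with at most $R+1$ nonzero entries, since every row of $U^{(i)}$ is a combination of $\rho$ fixed independent rows.

Let $J(U)\xi=0$, and let $\mathcal E$ be the derivative of $[\![U]\!]$ along $\xi$. It has CP rank at most $kR$ and vanishes on $\Omega$. For $y\in\mathcal U_i^\perp$,

$$
\mathcal E\times_iy=\sum_r\langle y,\xi_r^{(i)}\rangle\mathop{\circ}_{j\ne i}u_r^{(j)}.
$$

By (4.1) and linear independence, every $\xi_r^{(i)}$ lies in $\mathcal U_i$. Hence $\mathcal E\in\bigotimes_j\mathcal U_j$, and so $\mathcal E=0$. Write $\xi^{(i)}=U^{(i)}G_i$ and expand $\mathcal E$ in the product basis formed by the columns. Because $k\ge3$, each off-diagonal entry of each $G_i$ is the coefficient of its own basis tensor. The remaining coefficients are $\sum_i(G_i)_{rr}$. All of them vanish, so $\xi\in\mathcal N(U)$.

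For the second statement, take $\mathcal E=[\![U]\!]-[\![U']\!]$ and let $\mathcal U_i'$ be the column space of $U'^{(i)}$. If $y\perp\mathcal U_i'$ has at most $R+1$ nonzero entries, then $\mathcal E\times_iy=[\![U]\!]\times_iy$, and (4.1) gives $y\perp\mathcal U_i$. Thus $\mathcal U_i\subseteq\mathcal U_i'$, with equality by symmetry. It follows that $\mathcal E\in\bigotimes_j\mathcal U_j$, and so $\mathcal E=0$. ∎

The *reduced tuple* $\widehat U$ of $U$ is obtained by deleting the zero components and keeping one representative of each class of components that agree up to the signs of their $k$ vectors. The next proposition is the main step.

**Proposition 4.3.** *If $T$ is generic, then the reduced tuple of every stationary point $U\in\mathcal M$ of $F_T$ is spread.*

*Proof.* Delete the zero components, which preserves stationarity. We may assume that $R'\ge1$ components remain. By Lemma 2.1, no factor matrix has a zero column. For a position $\omega$, put

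$$
z_i(\omega)=\mathop{\star}_{j\ne i}U^{(j)}_{\omega_j,:}\in\mathbb R^{R'}.
$$

This is the gradient of $[\![U]\!]_\omega$ with respect to the row $U^{(i)}_{\omega_i,:}$. Equation (2.2) becomes

$$
U^{(i)}_{\ell,:}=\sum_{\omega\in\Omega,\ \omega_i=\ell}S_\omega z_i(\omega).\tag{4.2}
$$

*Step 1: a subspace containing most rows.* For each mode $i$, choose a subspace $L_i\subseteq\mathbb R^{R'}$ minimizing

$$
d\dim L+\#\{\ell:\ U^{(i)}_{\ell,:}\notin L\}.
$$

The minimum is at most $dR$. Comparison with the subspaces of $L_i$, together with (F3), shows that the rows lying in $L_i$ contain $d$ disjoint bases of $L_i$. Let $B_i$ consist of the indices of these bases and of all rows outside $L_i$. Then $|B_i|\le dR$, and the rows indexed by $B_i$ span the row space $V_i\supseteq L_i$ of $U^{(i)}$.

Let $W_i$ be the span of the products $\star_{j\ne i}\,y_j$ in which $y_j\in V_j$ for all $j$ and $y_j\in L_j$ for at least one $j$. Put $\rho_i=\dim L_i$ and $w_i=\dim W_i$. Each $V_j$ contains a vector $v_j$ with no zero entry, because $U^{(j)}$ has no zero column. Multiplication by such vectors is injective, so

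$$
w_i\ge\rho_j\qquad(j\ne i).\tag{4.3}
$$

*Step 2: most slices span $W_i$.* Let

$$
\Omega_{i\ell}=\{\omega\in\Omega:\ \omega_i=\ell,\ \omega_j\in B_j\text{ for all }j\ne i\}.
$$

We claim that the span of $\{z_i(\omega):\omega\in\Omega_{i\ell}\}$ contains $W_i$ for all but fewer than $d$ indices $\ell$.

Suppose that $d$ indices fail. For each of them, choose $\nu_\ell$ orthogonal to this span but not to $W_i$. By the definition of $W_i$, there are a mode $j\ne i$ and rows $y_{j'}$ indexed by $B_{j'}$, for $j'\ne i,j$, such that $y_j\mapsto\langle\nu_\ell,\star_{j'\ne i}\,y_{j'}\rangle$ is nonzero on $L_j$. This functional is nonzero on at least one row of each of the $d$ bases of $L_j$.

Form the tensor with entries $\langle\nu_{\omega_i},z_i(\omega)\rangle$ on the box given by the $d$ failing indices and the sets $B_j$, $j\neq i$, and with zeros elsewhere. It has CP rank at most $R$, vanishes on $\Omega$, and has at least $d^2$ nonzero entries. This contradicts (S1).

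*Step 3: all $\rho_i$ and $w_i$ are equal.* Number the modes so that $\rho_1$ is largest, and let $Z_\ell=\operatorname{span}\{z_1(\omega):\omega\in\Omega,\ \omega_1=\ell\}$.

For $i\ge2$, each row with index outside $B_i$ is a combination of $\rho_i$ fixed rows indexed by $B_i$. By (4.2), row $\ell$ of $U^{(1)}$ lies in $Z_\ell$, which has a basis defined over the field generated by the other factors. Therefore

$$
\operatorname{trdeg}U\le\sum_{i\ge2}\big(R|B_i|+(m_i-|B_i|)\rho_i\big)+\sum_\ell\dim Z_\ell.\tag{4.4}
$$

To bound the rank of $J(U)$, keep only the variables $U^{(i)}_{\ell,:}$ with $\ell\notin B_i$. For $i\ge2$, associate with this row the observations $\Omega_{i\ell}$, which involve no other retained row. For $i=1$, associate with it all observations with $\omega_1=\ell$, which involve no other row of $U^{(1)}$. These sets of observations are disjoint, and the resulting submatrix is block triangular. By Step 2,

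$$
\operatorname{rank}J(U)\ge\sum_{i\ge2}\big((m_i-|B_i|)w_i-dR\big)+\sum_\ell\dim Z_\ell-R|B_1|.\tag{4.5}
$$

Combining (4.4), (4.5) and Lemma 4.1(i) gives

$$
\sum_{i\ge2}(m_i-|B_i|)(w_i-\rho_i)\le kdR^2+(k-1)dR<m-dR .
$$

Here $m_i-|B_i|\ge m-dR$, and $w_i\ge\rho_1\ge\rho_i$ by (4.3). Hence $w_i=\rho_i=\rho_1=:\rho$ for $i\ge2$. Any mode can now play the role of the first, so $w_1=\rho$ as well.

*Step 4: classes of parallel components.* We use a stabilizer argument of the kind familiar from products of linear codes [17]. For this step, divide $V_j$ and $L_j$ entrywise by $v_j$, and rescale $W_i$ accordingly. Each $V_j$ then contains the all-ones vector. Thus $L_j\subseteq W_i$ for $j\ne i$, with equality by Step 3. Since $k\ge3$, all the $L_j$ and $W_i$ equal one space $L$. Choosing distinct $i,j,j'$ gives

$$
L\star V_j=L_{j'}\star V_j\subseteq W_i=L .\tag{4.6}
$$

In particular, $L$ is closed under entrywise products. It is therefore spanned by the indicator vectors of disjoint nonempty sets $K_1,\dots,K_\rho$. Indeed, these indicators are obtained by applying polynomials without constant term to a general element of $L$. By (4.6), every vector of $V_j$ is constant on each $K_c$.

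Undoing the rescaling, the components in one set $K_c$ are parallel in every mode. By Lemma 2.1, they agree up to signs. Let $\widetilde U$ consist of one component from each $K_c$. Projection onto these $\rho$ coordinates maps $L_i$ bijectively onto $\mathbb R^\rho$, so the bases from Step 1 show that $\widetilde U$ is spread.

*Step 5: there are no other components.* Call a component *sparse* if it belongs to no $K_c$, and suppose that one exists. Let $N_i$ be the set of mode-$i$ indices at which some sparse component is nonzero. The corresponding rows lie outside $L_i$. Hence $1\le|N_i|\le dR$, and $N_i$ avoids the bases from Step 1. Let $I_i$ be the complement of $N_i$, let $I=I_1\times\dots\times I_k$, and put $a=\max_i|N_i|$. Then

$$
\operatorname{trdeg}U\le\rho\sum_i|I_i|+kRa.\tag{4.7}
$$

Setting the rows of $\widetilde U$ indexed by the $N_i$ to zero leaves a spread tuple. Apply Lemma 4.2 to this tuple and to directions supported on the $I_i$. It shows that the submatrix of $J(U)$ given by the observations in $\Omega\cap I$ and the variables of $\widetilde U$ in the rows $I_i$ has rank at least $\rho\sum_i|I_i|-(k-1)\rho$.

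Choose $j$ with $|N_j|=a$ and a mode $i\ne j$. For each $\ell\in N_j$, pick a sparse component that is nonzero at $\ell$. In every mode other than $i$ and $j$, pick an index at which this component is nonzero. This defines $a$ distinct mode-$i$ fibers. By (S2), they contain at least $(3kR-1)a$ observations whose $i$-th indices are distinct and lie in $I_i$. None of these observations belongs to $I$.

To each such observation $\omega$, assign the variable $U^{(i)}_{\omega_i,r}$, where $r$ is the sparse component chosen for its fiber. These observations and variables form an invertible diagonal block of $J(U)$. The observations in $I$ have zero derivative with respect to every variable of a sparse component. We again have a block triangular submatrix, and so

$$
\operatorname{rank}J(U)\ge\rho\sum_i|I_i|-(k-1)\rho+(3kR-1)a>\rho\sum_i|I_i|+kRa .
$$

Together with (4.7), this contradicts Lemma 4.1(i). Hence $\widetilde U$ is the reduced tuple of $U$. ∎

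Stationary points may still have repeated components. The following lemma controls the Hessian in that case too.

**Lemma 4.4.** *If $T$ is generic and $U\in\mathcal M$ is stationary for $F_T$ with residual $S$, then every $A(u_r,S)$ is invertible.*

*Proof.* We have $A(0,S)=I_n$ because $k\ge3$. An even sign change of $u$ conjugates $A(u,S)$. It thus suffices to treat the components of the reduced tuple $\widehat U$, and we may assume that their number $\rho$ is positive.

Let $\mathcal B$ be the set of tuples of $\rho$ nonzero balanced components. It is a product of spheres and half-lines, hence a connected analytic manifold, and its dimension is $\rho(n-k+1)$. Let $\mathcal B^\circ$ be the open subset on which $\ker J(Y)=\mathcal N(Y)$, and define

$$
\mathcal C=\{(Y,Z)\in\mathcal B^\circ\times\mathbb R^\Omega:\ J(Y)^\top Z=Y\},\qquad \Delta(Y,Z)=\prod_{c=1}^\rho\det A(y_c,Z).
$$

For $Y\in\mathcal B^\circ$, balancedness gives $Y\in\mathcal N(Y)^\perp=\operatorname{range}J(Y)^\top$, and $J(Y)$ has rank $\rho(n-k+1)$. So $\mathcal C$ is an affine bundle over $\mathcal B^\circ$ of total dimension $|\Omega|$. By Lemma 4.2 and Proposition 4.3, it contains $(\widehat U,S)$.

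We first find a point of $\mathcal C$ with $\Delta\ne0$. By (S1), applied to an indicator tensor, every box with all sides equal to $d$ meets $\Omega$. We can therefore greedily select $d\rho$ observed positions, no two of which share an index in any mode. Split them into $\rho$ groups of size $d$. Let $y_c^{(i)}$ be the indicator of the $i$-th indices of group $c$, and let $Z$ be the indicator of all selected positions.

This tuple $Y$ is balanced and spread, and $J(Y)^\top Z=Y$. Since $k\ge3$, the positions in other groups do not contribute to $A(y_c,Z)$. That matrix is thus the direct sum of an identity matrix and $d$ copies of $2I_k-\mathbf 1\mathbf 1^\top$. The latter has eigenvalues $2$ and $2-k$, so $\Delta(Y,Z)\neq0$.

Next, let $\Pi(Y)$ be a matrix, linear in $Y$, whose columns form a basis of $\mathcal N(Y)$ for $Y\in\mathcal B$. With $J=J(Y)$ and $\Pi=\Pi(Y)$, the rational map

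$$
(Y,Z)\mapsto\Big(Y,\ Z+J\big(J^\top J+\Pi\Pi^\top\big)^{-1}(Y-J^\top Z)\Big)
$$

sends $\mathcal B^\circ\times\mathbb R^\Omega$ continuously into $\mathcal C$ and fixes $\mathcal C$ pointwise. Its composition with $\Delta$ is a polynomial divided by a power of $\det(J^\top J+\Pi\Pi^\top)$. If $\Delta$ vanished on a nonempty open subset of $\mathcal C$, this polynomial would vanish on all of the connected analytic manifold $\mathcal B\times\mathbb R^\Omega$. The point constructed above excludes this.

The semialgebraic set $\mathcal C\cap\{\Delta=0\}$ therefore has dimension less than $|\Omega|$. Let $\mu_c$ be the multiplicity of $\widehat u_c$ in $U$. The image of this set under $(Y,Z)\mapsto Z+\sum_c\mu_c\Phi(y_c)$ is defined over $\mathbb Q$ and has empty interior. By (F1), it does not contain $T$. Since $T$ is the image of $(\widehat U,S)$, we conclude that $\Delta(\widehat U,S)\ne0$. ∎

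**Proposition 4.5.** *There is a nonzero polynomial $P$ on $\mathbb R^\Omega$, independent of $\lambda$, such that $P(\alpha^{-k}T^\star)\ne0$ implies the following.*

*(i) The function $f$ has finitely many stationary points, and its Hessian is invertible at each of them.*

*(ii) Stationary points with the same value lie in one $\Gamma$-orbit.*

*(iii) At every local minimizer $U$, the nonzero columns of each factor matrix are linearly independent, and their number is the CP rank of $[\![U]\!]$.*

*Proof.* The set of $T$ for which one of these statements fails for $F_T$ is first-order definable over $\mathbb Q$. By (F1), it suffices to prove them for generic $T$.

(i) Invertibility follows from Lemmas 4.1(ii) and 4.4. The stationary set is then discrete and semialgebraic, hence finite.

(ii) Let $U$ and $U'$ be stationary with the same value. By Lemma 4.1(iii), they have the same residual. Absorb the multiplicities into the first factor matrices of their reduced tuples. The resulting tuples are spread, so Lemma 4.2 gives $[\![U]\!]=[\![U']\!]$. By (F4), their rank-one terms coincide. By Lemma 2.1, corresponding components differ by an even sign change, and hence they have the same multiplicity. Thus $U'\in\Gamma U$.

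(iii) Suppose that, after applying an element of $\Gamma$, we have $u_1=u_2=u\ne0$. Euler's identity and (2.2) give $A(u,S)u=(2-k)u$. The direction $\xi=(u,-u,0,\dots,0)$ satisfies $J(U)\xi=0$, so

$$
\xi^\top\nabla^2F_T(U)\xi=2(2-k)\|u\|^2<0 .
$$

A local minimizer therefore has no repeated nonzero components, and its nonzero components form a spread tuple. Their number is the rank of the first unfolding of $[\![U]\!]$, and hence also its CP rank. ∎

We can now state the main result. Its proof combines Proposition 4.5 with Polyak's argument [18].

**Theorem 4.6.** *Let $k\ge3$ and $\lambda,\delta>0$, and let $\Omega$ be admissible for $R$, as holds with probability at least $1-1/M$ under (1.2). Suppose that $P(\alpha^{-k}T^\star)\ne0$, as holds for almost every $T^\star$. Then $f$ has Łojasiewicz exponent $1/2$ at every stationary point.*

*Moreover, for either rule (L) or (A), there is $c>0$ with the following property. For every $x_0\in\mathcal M$ and every resulting sequence (3.1), there are a stationary point $x_*$, a constant $C$ and elements $\gamma_t\in\Gamma$ such that, for all $t$,*

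$$
\|x_t-\gamma_tx_*\|\le Ce^{-ct},\qquad \big\|[\![x_t]\!]-[\![x_*]\!]\big\|\le Ce^{-ct}.
$$

*Under (A), one can take $\gamma_t=\mathrm{id}$, so that $\|x_t-x_*\|\le Ce^{-ct}$. The same holds under (L) if the stepsizes are bounded or the sequence converges.*

*Proof.* Let $\mathcal Z$ be the finite set of stationary points. By Proposition 4.5(i) and Taylor's formula, there are a compact neighborhood $K_0$ of $\mathcal Z$ and a constant $C_0$ such that

$$
\|x-z(x)\|\le C_0\|\nabla f(x)\|,\qquad |f(x)-f(z(x))|\le C_0\|\nabla f(x)\|^2\qquad(x\in K_0),\tag{4.8}
$$

where $z(x)$ is the point of $\mathcal Z$ nearest to $x$. The second bound is the Łojasiewicz inequality with $\theta=1/2$.

On a compact set $K$, the quantities $\|\nabla f(x)\|$, $\|\operatorname{grad}f(x)\|$ and $\|\operatorname{grad}f(x)\|_x$ are uniformly comparable. Hence there is $\kappa_K>0$ such that

$$
f(x_t)-f(x_{t+1})\ge\kappa_K\|\nabla f(x_t)\|^2\qquad\text{whenever }x_t\in K.\tag{4.9}
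$$

This is immediate under (A). Under (L), it follows from Taylor's formula by comparison with a small fixed stepsize.

Since $\lambda>0$, the sublevel set of $x_0$ is compact. Applying (4.9) to it shows that $f(x_t)$ decreases to some $f_\infty$ and that $\nabla f(x_t)\to0$. Every accumulation point is thus stationary with value $f_\infty$. By Proposition 4.5(ii), these points lie in one orbit $\Gamma x_*$. For all large $t$, we therefore have $x_t\in K_0$ and $z(x_t)\in\Gamma x_*$.

Put $\varepsilon_t=f(x_t)-f_\infty$ and $\kappa=\min(\kappa_{K_0},C_0/2)$. For large $t$, (4.8) and (4.9) give

$$
\varepsilon_{t+1}\le(1-\kappa/C_0)\,\varepsilon_t,\qquad \|x_t-z(x_t)\|^2\le C_0^2\,\varepsilon_t/\kappa .
$$

This proves the first estimate with $e^{-2c}=1-\kappa/C_0$, which does not depend on $x_0$. The second estimate follows because $[\![\cdot]\!]$ is $\Gamma$-invariant and locally Lipschitz.

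Under (A), for large $t$ and nonstationary $x_t$,

$$
\|x_{t+1}-x_t\|_{x_t}=s_t\|\operatorname{grad}f(x_t)\|_{x_t}\le\frac{\varepsilon_t}{\sigma\|\operatorname{grad}f(x_t)\|_{x_t}}=O(\|\nabla f(x_t)\|).
$$

So $x_{t+1}-x_t\to0$. This also holds under (L) if the stepsizes are bounded or the sequence converges. Since $\mathcal Z$ is finite, $z(x_t)$ is then eventually constant, and we take it as $x_*$. ∎

The elements $\gamma_t$ only allow for a global line search jumping between two representations of the same tensor. The proof of [5, Theorem 4.5] likewise uses an upper bound on the stepsizes. Note also that if the top-degree homogeneous part of $P$ does not vanish at $T^\star$, then Theorem 4.6 holds for these data and all but finitely many $\lambda>0$.

## 5. Examples

We show that the exponent $1/2$ requires hypotheses on both the data and the sampling pattern. By the scaling in Section 2, we may work with $F_T$.

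### 5.1. Nongeneric data

Fix any $\omega\in\Omega$ and take $T=\beta e_\omega$, where $\beta=\min_{h>0}(h^k+h^{2-k})$. Consider the line on which $u_1=h(e_{\omega_1},\dots,e_{\omega_k})$ and all other components vanish. The gradient of $F_T$ is tangent to this line, and

$$
\frac{\mathrm d}{\mathrm dh}F_T=kh^{k-1}(h^k+h^{2-k}-\beta)
$$

has a positive double root. Near that root, the change in value has order three and the gradient has order two. Hence $\theta\le1/3$. Exceptional data therefore exist for every nonempty $\Omega$ and every $R$.

### 5.2. Sparse sampling

**Proposition 5.1.** *Fix $k\ge3$ and $R\ge3$, and let $m_1=\dots=m_k=m$. Sample each position independently with probability $q$, where*

$$
m^{-2}\le q\le\frac{\log m}{100\,k\,m}.
$$

*With probability $1-O(m^{-1/2})$, there is a nonempty open set of data $T$ for which $F_T$ has a stationary point where every Łojasiewicz exponent is at most $1/4$.*

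*Proof.* A *configuration* is an ordered choice of two distinct indices in each of modes 1 and 2, three in mode 3, and one in each further mode. Label the chosen indices in each mode by $1,2,\dots$. Call the configuration *isolated* if

$$
(1,1,1,1,\dots,1),\qquad(1,2,2,1,\dots,1),\qquad(2,1,3,1,\dots,1)\tag{5.1}
$$

are observed and no other position with at least $k-1$ chosen indices is observed. The trailing ones are absent when $k=3$.

There are $(1+o(1))m^{k+4}$ configurations. At most $12km$ positions matter for each, so for large $m$ each is isolated with probability at least $q^3(1-q)^{12km}\ge q^3m^{-1/4}$. Configurations with no common index give independent events, because $2(k-1)>k$.

Suppose that two configurations share $v\ge1$ indices and $e$ of the positions (5.1). Then $v\ge2e+1$. There are $O(m^{2(k+4)-v})$ such pairs, and both members are isolated with probability at most $q^{6-e}$. The variance of the number of isolated configurations, divided by its squared mean, is therefore

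$$
O\big(\max_{v,e}m^{-v}q^{-e}m^{1/2}\big)=O(m^{-1/2}).
$$

By Chebyshev's inequality, an isolated configuration exists with the stated probability.

Fix one, and consider tuples supported on its indices. For such tuples, the entries of $\Phi$ and the rows of $J$ vanish at all observed positions other than (5.1). The data at those other positions may thus be arbitrary, and we omit them from the notation.

For $h>1$, let $S=h^{2-k}(1,1,1)$ and $Q(u)=\frac12\|u\|^2-\langle S,\Phi(u)\rangle$. Consider components $u=h(a,b,c,1,\dots,1)$ with unit vectors $a,b\in\mathbb R^2$ and $c\in\mathbb R^3$. Writing $\psi=a_1b_1c_1+a_1b_2c_2+a_2b_1c_3$, we have

$$
Q(u)=h^2(k/2-\psi),\qquad \nabla Q(u)=h\,(a-\nabla_a\psi,\ b-\nabla_b\psi,\ c-\nabla_c\psi,\ 1-\psi,\dots,1-\psi).
$$

In particular, $\psi=1$ and $\nabla Q=0$ along the two curves

$$
\begin{aligned}
v(y)&=h\big((1,0),\ (\sqrt{1-y},\sqrt y),\ (\sqrt{1-y},\sqrt y,0),\ 1,\dots,1\big),\\
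w(z)&=h\big((\sqrt{1-z},\sqrt z),\ (1,0),\ (\sqrt{1-z},0,\sqrt z),\ 1,\dots,1\big).
\end{aligned}
$$

For $y,z\in(0,1)$, the tuple $U_0$ with components $v(0),v(y),w(z),0,\dots,0$ is thus stationary for

$$
T=h^{2-k}(1,1,1)+h^k(3-y-z,\ y,\ z).
$$

The entries of $T$ sum to $3(h^{2-k}+h^k)$, which has positive derivative for $h>1$. So $(h,y,z)\mapsto T$ is a local diffeomorphism, and these data form an open set.

It remains to bound the exponent at $U_0$. For small $\tau$, put $\nu=\sqrt{1-\sin^4\tau}$ and $\eta=\cos^2\tau\sin^2\tau/\nu$. Let $u(\tau)$ be the component given by

$$
a=b=(\cos\tau,\sin\tau),\qquad c=(\cos^2\tau,\ \cos\tau\sin\tau,\ \cos\tau\sin\tau)/\nu .
$$

Then $\psi=\nu$, $\nabla_c\psi=\nu c$, and $\nabla_a\psi=\nabla_b\psi=(\cos\tau,\ \sin\tau\cos^2\tau)/\nu$. Hence $\nabla Q(u(\tau))=O(|\tau|^3)$.

Let $U_\tau$ have components $u(\tau),v(y-\eta),w(z-\eta),0,\dots,0$. Then $\Phi(U_\tau)-\Phi(U_0)=h^k(\nu-1,0,0)=O(\tau^4)$. From the identity

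$$
F_T(U)=\tfrac12\|\Phi(U)-\Phi(U_0)\|^2+\sum_rQ(u_r)+\text{const},
$$

we obtain

$$
F_T(U_\tau)-F_T(U_0)=\tfrac12h^2\tau^4+O(\tau^6),\qquad\|\nabla F_T(U_\tau)\|=O(|\tau|^3).
$$

An inequality $|F_T-F_T(U_0)|^{1-\theta}\le C\|\nabla F_T\|$ near $U_0$ therefore requires $4(1-\theta)\ge3$. ∎

For fixed $k\ge3$ and $R\ge3$, Theorem 4.6 and Proposition 5.1 place the threshold for "generic exponent $1/2$ at all stationary points" at $q=\Theta((\log m)/m)$. Proposition 5.1 does not assert that typical runs of RGD approach the singular points.

## 6. Conclusion

For admissible sampling patterns and generic observations, the regularized polyadic completion objective has only nondegenerate stationary points. Preconditioned RGD then converges linearly from every initial point, whether the rank parameter is smaller or larger than the rank of the underlying signal.

The result does not assert that the limit is a global minimizer, and it does not quantify the constant $c$. Noiseless low-rank data may belong to the exceptional hypersurface. We have not optimized the factor $60k^3R^4$ in (1.2), and we leave open whether local minimizers remain generically nondegenerate below the sampling threshold.
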